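\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bs}{\boldsymbol}
\newcommand{\oi}[1]{\mathopen{]}#1\mathclose{[}}
\DeclareMathOperator{\var}{\mathbb Var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{The eigenmodes of a Gaussian time and frequency dependent channel:
a logarithmic threshold for Anderson localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a radio channel with fixed numbers of antennas and taps, whose
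coefficients are independent stationary Gaussian processes with Doppler
spectral measure $\nu$. Assume that the channel is centered, or else that every
specular tap has a random part and that $\nu$ has a density bounded from below
near zero. We show that the Integrated Density of States of the channel, which
determines its Shannon mutual information, is infinitely differentiable on
$(0,\infty)$. If moreover $\nu$ gives mass $O(|\log t|^{-K})$ to the arcs of
length $t$ for some $K>1$, then the channel has almost surely a pure point
spectrum, and its eigenmodes with nonzero gain decay exponentially in time.
This covers bandlimited fading such as the Jakes model, although such fading is
a deterministic process. The threshold $K=1$ is sharp: for every $K<1$, there is
a centered channel whose spectrum is purely singular continuous on $(0,\infty)$.
The method also proves localization for the one-dimensional Anderson model with
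any ergodic Gaussian potential whose spectral density is bounded from below near
zero.
\end{abstract}

\section{Introduction and problem statement}
\label{intro}

Since the classical works of Gallager~\cite{gal} and Telatar~\cite{tel}, the
information theory of linear channels has rested on one picture. A singular
value decomposition splits the channel into parallel scalar channels, its
\emph{eigenmodes}, and the mutual information is the sum of their contributions.
The eigenmodes of a time invariant multipath channel are sinusoids, a fact on
which multicarrier modulation is built. When the terminals move, the channel
depends on both time and frequency. Its eigenmodes are then random, and little
is known about their structure~\cite{mbh}. On the infinite time axis it is not
even clear that they exist, since the channel operator is not compact and its
spectrum could be continuous.

Specifically, with $T$ transmit and $N$ receive antennas, the received signal is
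\[
Y(k)=\sum_{\ell=-L}^{L}H(k,k-\ell)\,S(k-\ell)+V(k),\qquad k\in\ZZ,
\]
where $S$ is the input, $V$ is a standard white Gaussian noise, and the
$N\times T$ taps $H(k,k-\ell)$ are stationary Gaussian processes in $k$. Hachem,
Moustakas and Pastur~\cite{hmp} regard $H=[H(k,l)]$ as an ergodic operator. They
show that for a standard white Gaussian input and a channel known at the
receiver, the mutual information is
\[
N\int\log(1+\lambda)\,\mu(d\lambda),
\]
where the distribution function of $\mu$ is the \emph{Integrated Density of
States} (IDS) of $HH^*$. Observing that not much can be said about this integral
in general, they study it as $N,T\to\infty$. In the present paper, $N$, $T$ and
$L$ are arbitrary and fixed. We address the two basic questions about an ergodic
operator: the regularity of its IDS, and the nature of its spectrum.

One-dimensional random operators are expected to exhibit \emph{Anderson
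localization}, that is, a pure point spectrum with exponentially decaying
eigenvectors. The radio channel raises a specific difficulty. The Doppler shifts
are limited by the speed of the terminals, so the fading is bandlimited. A
bandlimited Gaussian process is \emph{deterministic}: the whole trajectory is a
function of its arbitrarily remote past. Distant parts of the operator are not
independent, and no entry has a conditional density given the others.

We show that localization holds nevertheless, at all nonzero gains. For a
centered channel, it is enough that the time correlation decay like
$(\log|k|)^{-K}$ with $K>1$, or more generally that the Doppler spectral measure
be log-H\"older continuous with exponent $K>1$. The latter condition cannot be
relaxed to any $K<1$. In particular, an arbitrarily slow motion in the Jakes
model replaces the sinusoids of the static channel with a countable family of
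exponentially localized pulses. We also show that the IDS of a centered channel
is smooth away from zero for every Doppler spectrum. Ricean channels are covered
under an additional condition, which the Jakes spectrum satisfies as soon as
every specular tap has a random part.

The proofs rely on three observations.
First, the law of a window of length $R$ of the operator tolerates a complex
rotation by an angle $R^{-1/2}$, whatever its covariance, whereas the resolvent
at distance $R^{-1/2}$ from the real axis only sees a window of length about
$R^{1/2}$. This gives the smoothness of the IDS, and fractional moment bounds
which require no conditional density.
Second, the log-H\"older condition prevents two distant windows from having
exponentially close eigenvalues.
Third, in one dimension, the multiscale analysis can be carried out with the
ergodic theorem in place of independence.

In the literature on ergodic operators~\cite{pf}, localization in one dimension
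goes back to~\cite{gmp}. It is known on strips with independent
entries~\cite{kls,ms,sha}, and smoothness of the IDS is known for independent
potentials with regular laws, see \emph{e.g.}~\cite{ck}. Correlated potentials
are treated in~\cite{sim,dk2,am} under regularity assumptions on conditional
laws, and alloy potentials with long range tails in~\cite{kss}. For some random
but deterministic potentials, the absence of absolutely continuous spectrum is
shown in~\cite{kks}. Quasiperiodic operators are localized when the Lyapunov
exponent is positive and the frequency is typical~\cite{bg}, and also at large
coupling when the hull is a Gaussian process~\cite{cs}. In physics, potentials
whose power spectrum vanishes on a band were proposed in~\cite{ik} as a way to
produce mobility edges at the leading order in the disorder. In communication
theory, the operator $HH^*$ with fixed dimensions is studied in~\cite{hhs} from
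the viewpoint of the mutual information. We know of no earlier theorem giving
localization for bandlimited Gaussian fading, or identifying the modulus of
continuity of the spectral measure at which localization breaks down.

Several ingredients are borrowed. Contour deformation of a Gaussian law was used
for the IDS at large disorder in~\cite{cfs}, and dilation of the disorder was
used for Wegner estimates in~\cite{klo}. The scale $R^{-1/2}$ is that of the
Harris criterion~\cite{ccfs}. Fractional moments come from~\cite{am}, the
multiscale scheme from~\cite{fs,dk1}, and the removal of double resonances by a
degree bound is in the spirit of~\cite{bg}. The counterexample combines the
arguments of~\cite{gor} and~\cite{ss}.

The assumptions and the results are stated in Section~\ref{results}.
Section~\ref{jacobi} recasts the channel as a Jacobi operator. The theorems are
proven in Sections~\ref{prf-smooth}--\ref{prf-rest}.

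\section{Assumptions and the results}
\label{results}

We use the model of~\cite{hmp} without its summability assumption on the
covariance. Fix positive integers $N,T,L$, and let
\[
H(k,k-\ell)=A(\ell)+\phi(\ell)\,W_\ell(k)\quad\text{for }|\ell|\le L,
\qquad H(k,l)=0\quad\text{for }|k-l|>L .
\]
The $N\times T$ matrices $A(\ell)$ are deterministic, and the numbers
$\phi(\ell)\ge0$ are not all zero. The entries of the $W_\ell$ are independent
copies of a centered, circularly symmetric, stationary Gaussian process $g$ with
\[
\EE\,g(k)\overline{g(0)}=\gamma(k)=\int e^{2\imath\pi kf}\,\nu(df).
\]
The probability measure $\nu$ on $\RR/\ZZ$ is the \emph{Doppler spectrum}. We
still denote by $H$ the closure of the operator from $l^2(\ZZ;\CC^T)$ to
$l^2(\ZZ;\CC^N)$ that this matrix defines on the finitely supported vectors. Let
$\mu$ be the probability measure with Stieltjes transform
\[
\bs m(z)=N^{-1}\,\EE\tr\,(HH^*-z)^{-1}(0,0).
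\]
When $\nu$ has no atom, $H$ is ergodic and $\mu$ defines its IDS~\cite{pf,hmp}.
In general, $\mu$ defines the averaged IDS. Two assumptions will be used.

\begin{enumerate}
\item\label{rice}
Either $A=0$, or the following two conditions hold: $\phi(\ell)>0$ whenever
$A(\ell)\neq0$, and $\nu(df)\ge c\,df$ on a neighborhood of $0$ for some $c>0$.

\item\label{holder}
There are $K>1$ and $C<\infty$ such that
\begin{equation}
\label{logH}
\nu([f,f+t])\le C\,|\log t|^{-K}\qquad\text{for all $f$ and all }0<t\le1/2 .
\end{equation}
\end{enumerate}

By the Fej\'er kernel bound
$\nu([f,f+1/n])\le Cn^{-1}\sum_{|k|\le n}|\gamma(k)|$, Assumption~\ref{holder}
holds if $\gamma(k)=O((\log|k|)^{-K})$. It thus holds for summable covariances
and for any power law decay. It also holds for all densities in $L^p$ with
$p>1$, and for singular spectra such as the Cantor measure. The Jakes spectrum,
with density $\pi^{-1}(f_d^2-f^2)^{-1/2}$ on $(-f_d,f_d)$, satisfies the
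conditions on $\nu$ in both assumptions for every $0<f_d\le1/2$.

Our first result needs no decay of the correlations.

\begin{theorem}
\label{smooth}
Under Assumption~\ref{rice}, the restriction of $\mu$ to $(0,\infty)$ has an
infinitely differentiable density.
\end{theorem}

The origin must be excluded, in view of the singularity found by
Dyson~\cite{dys} for a chain which is a two-tap channel with independent fading.
The main result is the following.

\begin{theorem}
\label{loc}
Let Assumptions~\ref{rice} and~\ref{holder} hold. With probability one, $HH^*$
and $H^*H$ have pure point spectrum. Thus, there are orthonormal bases $(u_j)$
of $(\ker H^*)^\perp$ and $(v_j)$ of $(\ker H)^\perp$, and numbers $s_j>0$, such
that
\[
Hv_j=s_ju_j,\qquad H^*u_j=s_jv_j .
\]
There are also integers $k_j$ with the following property. For every $s>0$,
there is a deterministic $\kappa>0$ such that, with probability one, for every
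$\varepsilon>0$ and some finite random $C_\varepsilon$:
\begin{itemize}
\item[i)] For all $j$ with $s_j\ge s$ and all $k\in\ZZ$,
\[
\|u_j(k)\|+\|v_j(k)\|\le C_\varepsilon\,e^{\varepsilon|k_j|}\,e^{-\kappa|k-k_j|}.
\]
\item[ii)] For all Borel functions $\varphi$ with $|\varphi|\le1$ that vanish on
$[0,s^2)$, and all $k,l\in\ZZ$,
\[
\|\varphi(H^*H)(k,l)\|\le C_\varepsilon\,e^{\varepsilon|l|}\,e^{-\kappa|k-l|/2}.
\]
\item[iii)] As $n\to\infty$,
$(2n+1)^{-1}\#\{j:s_j\ge s,\ |k_j|\le n\}\to N\mu([s^2,\infty))$.
\end{itemize}
\end{theorem}

The exponent in Assumption~\ref{holder} cannot be lowered below one.

\begin{theorem}
\label{sharp}
For every $K\in(0,1)$, there is a Doppler spectrum $\nu$ satisfying~\eqref{logH}
with the following property. For all $N$ and $T$, if $A=0$ and at least two of
the $\phi(\ell)$ are positive, then the spectrum of $HH^*$ in $(0,\infty)$ is
purely singular continuous with probability one.
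\end{theorem}

The method is not tied to the form $HH^*$, as the last result shows.

\begin{theorem}
\label{anderson}
Let $U$ be a real centered stationary Gaussian process on $\ZZ$ whose spectral
measure $\nu$ has no atom and satisfies $\nu(df)\ge c\,df$ near $0$ for some
$c>0$. With probability one, the operator
$(J\psi)(x)=\psi(x+1)+\psi(x-1)+U(x)\psi(x)$ on $l^2(\ZZ)$ has pure point
spectrum, and its eigenvectors decay exponentially at a rate bounded from below
by a deterministic positive constant.
\end{theorem}

In particular, such a potential produces no true mobility edge, even when it is
weak and bandlimited.

Two remarks close this section. By Theorem~\ref{loc}, the channel is a countable
family of parallel scalar channels, each attached to a time $k_j$, and
$N\mu$ counts these channels per unit of time. Item~\emph{ii)} applies to the
water-filling functions $\varphi(\lambda)=(\zeta-1/\lambda)^+$ and to their square
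roots, after normalization. The water-filling precoder thus has an exponentially
decaying impulse response. This is false for a static single antenna channel as
soon as the water level cuts the spectrum, since the frequency response of the
precoder is then not analytic.

Second, we do not settle the case $K=1$ or the Ricean channels that violate
Assumption~\ref{rice}, and the proof gives no explicit value for $\kappa$.

\section{The channel as an ergodic Jacobi operator}
\label{jacobi}

The letters $c,C$ denote positive constants that may change from line to line.
We work with
\[
J=\begin{bmatrix}0&H\\H^*&0\end{bmatrix}.
\]
Call \emph{site} $x$ the group of the $m=L(N+T)$ coordinates with times
$xL,\dots,xL+L-1$. The $m\times m$ blocks $J(x,y)$ vanish for $|x-y|>1$, so $J$
is a block Jacobi operator. We write $B_x=J(x,x+1)$. By the Borel--Cantelli
lemma, $\|B_x\|=O(|x|)$ almost surely, so the finitely supported vectors are a
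core for $J$ by Carleman's criterion~\cite{ber}. We have $J^2=HH^*\oplus H^*H$,
and the map $(u,v)\mapsto(u,-v)$ conjugates $J$ to $-J$.

We use two classical facts. If $\nu$ has no atom, the time shift is weakly
mixing, so all its nonzero powers are ergodic~\cite{cfsi}. For spectrally almost
every $E$, the equation $J\psi=E\psi$ has a nonzero solution with
$\|\psi(x)\|\le1+|x|$~\cite{ber}.

\subsection{Green functions}

For an interval $\Lambda\subset\ZZ$, let $J_\Lambda$ be the restriction of $J$ to
$\Lambda$. Let $\Pi$ be the orthogonal projection onto a set of sites, possibly
empty, which we call \emph{absorbers}. For $z$ in the quadrant
$\cQ=\{\Re z>0,\ \Im z>0\}$, put
\[
G_\Lambda^\Pi(z)=\bigl(J_\Lambda-z(I+\imath\Pi)\bigr)^{-1},\qquad
G_\Lambda=G_\Lambda^0 .
\]
Since $\Im[z(I+\imath\Pi)]\ge\Im z$, this operator has a positive imaginary part
and a norm at most $1/\Im z$. If $\Lambda$ is finite, it is also defined at every
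$z=E>0$ which is not an eigenvalue of $J_\Lambda$, and $G=G^\Pi_\Lambda(E)$ then
satisfies
\begin{equation}
\label{ward}
\Im G=E\,G^*\Pi G=E\,G\Pi G^* .
\end{equation}
We say that $\oi{x,y}=\{x+1,\dots,y-1\}$ has length $y-x$. At a real energy $E$,
which is omitted from the notation, we define the \emph{transmission}
\[
\tau(\oi{x,y})=\|G_{\oi{x,y}}(x+1,y-1)\| .
\]
If $\Lambda=\oi{x,y}$ and $x+2\le t\le y-2$, the resolvent identity gives
\begin{equation}
\label{geo}
\begin{split}
G_\Lambda(x',y-1)&=-G_\Lambda(x',t)\,B_t\,G_{\oi{t,y}}(t+1,y-1),\qquad x<x'\le t,\\
G_\Lambda(x+1,t)&=-G_{\oi{x,t}}(x+1,t-1)\,B_{t-1}\,G_\Lambda(t,t),
\end{split}
\end{equation}
whenever the inverses exist. Hence
\begin{equation}
\label{submult}
\tau(\oi{x,y})\le\tau(\oi{x,t})\,\tau(\oi{t,y})\,
\|B_{t-1}\|\,\|B_t\|\,\|G_\Lambda(t,t)\| .
\end{equation}

\subsection{The law of a window}

Under Assumption~\ref{rice}, the nonzero entries of the taps are finitely many
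processes $h_a(k)=A_a+\phi_ag_a(k)$, where $\phi_a>0$ and the $g_a$ are
independent copies of $g$. A real linear form in finitely many entries of $J$ can
be written $\Phi=\Re\sum_{a,k}\rho_a(k)h_a(k)$. With
$\hat\rho(f)=\sum_k\rho(k)e^{2\imath\pi kf}$, we have
\begin{equation}
\label{meanvar}
\EE\Phi=\Re\sum_aA_a\hat\rho_a(0),\qquad
\var\Phi=\frac12\sum_a\phi_a^2\int|\hat\rho_a|^2\,d\nu .
\end{equation}
We call a Gaussian law for $J$ \emph{$b$-admissible at the site $x$} if all the
entries have second moments at most $b$, and if for every $R\ge1$,
\begin{equation}
\label{adm}
J_{[x-R,x+R]}=\cM\xi,\qquad \xi\sim\mathcal N(\bar\xi,I_d),\qquad
d+\|\bar\xi\|^2\le bR,
\end{equation}
for some injective real linear map $\cM$. Stationarity is not required. We also
need laws that favor a weak link between two sites. Let $\PP_{x,\varepsilon}$ have
density $w_x/\EE w_x$ with respect to $\PP$, where
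\[
w_x=\exp\bigl(-\tr(B_xB_x^*)/(2\varepsilon^2)\bigr).
\]

\begin{lemma}
\label{laws}
Under Assumption~\ref{rice}, there is $b$ such that for all $x\in\ZZ$ and
$\varepsilon>0$, the laws $\PP$ and $\PP_{x,\varepsilon}$ are $b$-admissible at $x$
and at $x+1$, and $\EE_{x,\varepsilon}\|B_x\|^2\le b\varepsilon^2$.
\end{lemma}
\begin{proof}
Fix $0<f_0<1/2$. If $\rho$ is supported by $[-n,n]$, $n\ge1$, the even part of
$\hat\rho$ is a polynomial of degree at most $2n$ in $\sin\pi f$. Expand it in
the orthonormal Legendre polynomials of $[-\sin\pi f_0,\sin\pi f_0]$, which are
uniformly bounded at the origin. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{christ}
|\hat\rho(0)|^2\le Cn\int_{-f_0}^{f_0}|\hat\rho(f)|^2\,df .
\end{equation}
By~\eqref{meanvar} and stationarity, $(\EE\Phi)^2\le CR\var\Phi$ for every linear
form $\Phi$ in $J_{[x-R,x+R]}$. This is trivial when $A=0$. Write the centered
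part of this matrix as the image of a standard Gaussian vector by an injective
linear map $\cM$. The last inequality says that the mean is $\cM\bar\xi$ with
$\|\bar\xi\|^2\le CR$. Since $d\le CR$, the law $\PP$ is admissible.

On a window containing $x$ and $x+1$, write $w_x=\exp(-\xi^TQ\xi/2)$ with
$Q\ge0$. Under $\PP_{x,\varepsilon}$, we have
$\xi\sim\mathcal N(\Sigma\bar\xi,\Sigma)$ with $\Sigma=(I+Q)^{-1}\le I$. The
vector $\Sigma^{-1/2}\xi$ has identity covariance and a mean of norm at most
$\|\bar\xi\|$, whence~\eqref{adm}. Let $P$ be the projection onto the range of
$Q$. Then $\|P\bar\xi\|$ is the supremum of $|\EE\Phi|$ over the linear forms
$\Phi$ in $B_x$ with $\var\Phi\le1$, so $\|P\bar\xi\|\le C$. The variances of the
entries do not increase, and their means move by $O(1)$ since
$\|(I-\Sigma)\bar\xi\|\le\|P\bar\xi\|$. Finally,
\[
\varepsilon^{-2}\,\EE_{x,\varepsilon}\tr B_xB_x^*
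=\tr Q\Sigma+\bar\xi^T\Sigma Q\Sigma\bar\xi\le\rank Q+\|P\bar\xi\|^2\le C .
\qedhere
\]
\end{proof}

Under an admissible law, a fixed $E>0$ is almost surely not an eigenvalue of any
finite $J_\Lambda$. Indeed, $\det(J_\Lambda-E)$ is a polynomial in $\xi$ which does
not vanish at $\xi=0$.

\section{Proof of Theorem~\ref{smooth}}
\label{prf-smooth}

We prove a more general statement, whose second part is the basis of
Section~\ref{prf-loc}.

\begin{proposition}
\label{apriori}
Let the law of $J$ be $b$-admissible at $x$. Let $\Lambda\ni x$ be a finite
interval or $\ZZ$, let $e$ be a unit vector carried by the site $x$, and put
$F(z)=\langle e,G^\Pi_\Lambda(z)e\rangle$. For $p\in\{1/2,1\}$, $n\ge0$ and
$\varrho>1$, the $n^{\text{th}}$ derivative of $\EE[F(z)^p]$ is bounded on
\[
\{z\ :\ 0<\arg z\le\pi/4,\ \varrho^{-1}\le|z|\le\varrho\}
\]
by a constant that depends only on $b,m,n,\varrho$. If $\Lambda$ is finite and
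$E>0$, then
\begin{equation}
\label{fm}
\EE\,\|G^\Pi_\Lambda(E)(x,x)\|^{1/2}\le C(b,m,E).
\end{equation}
\end{proposition}
\begin{proof}
Since $\Im F>0$, the principal power $F^p$ is holomorphic on $\cQ$. Let $F_R$ be
defined as $F$, with $\Lambda\cap[x-R,x+R]$ in place of $\Lambda$. Put
$\Delta_1=F_1^p$ and $\Delta_R=F_R^p-F_{R/2}^p$ for $R=2,4,8,\dots$

\emph{Locality.} We claim that if the entries of $J$ are Gaussian with bounded
second moments, then
\begin{equation}
\label{local}
\EE|\Delta_R(z)|\le Ce^{-cR^{1/4}}\qquad\text{for }z\in\cQ,\ \Im z\ge c'R^{-1/2},
\end{equation}
where $c,C$ depend only on $c'$, $m$ and the moment bound. We use the
Combes--Thomas argument. Outside an event of probability $CRe^{-c\sqrt R}$, all
the $\|B_y\|$ in the window are at most $R^{1/4}$. Conjugation by the weight
$\exp(\pm cR^{-3/4}|y-x|)$, with $c$ small, then changes the operator by at most
$\Im z/2$ in norm. Hence the blocks $(x,y)$ and $(y,x)$ of the Green function of
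the window of radius $R/2$ are at most
$2(\Im z)^{-1}\exp(-cR^{-3/4}|y-x|)$. The resolvent identity at the boundary of
this window gives $|F_R-F_{R/2}|\le Ce^{-cR^{1/4}}$. We conclude with
$|F_R^p-F_{R/2}^p|\le C|F_R-F_{R/2}|^p$, and with $|F_R|\le1/\Im z$ on the
exceptional event. The same argument bounds $F-F_{R/2}$, so that
$\EE F^p=\sum_R\EE\Delta_R$ on $\cQ$.

\emph{Rotation.} View $\Delta_R$ as a function $\Delta_R(z,\xi)$ of the vector
in~\eqref{adm}. It satisfies
$\Delta_R(\omega z,\xi)=\omega^{-p}\Delta_R(z,\xi/\omega)$ for $\omega>0$. Let
$\theta=1/(4\sqrt R)$ and $z_0=e^{\imath\theta}$. For $\omega>0$,
\begin{equation}
\label{rot}
\EE\Delta_R(\omega z_0)=\omega^{-p}\int_{\RR^d}\Delta_R(z_0,y)\,\pi_\omega(y)\,dy,
\qquad
\pi_\omega(y)=\frac{\omega^d}{(2\pi)^{d/2}}
e^{-\frac12\sum_i(\omega y_i-\bar\xi_i)^2}.
\end{equation}
Since $\Delta_R(z_0,\cdot)$ is bounded, the right hand side is holomorphic for
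$|\arg\omega|<\pi/4$. It therefore continues $\EE\Delta_R$ across the positive
real axis. With $\vartheta=\arg\omega$, a Gaussian integration gives
\[
\int|\pi_\omega(y)|\,dy=(\cos2\vartheta)^{-d/2}
\exp\Bigl(\frac{\|\bar\xi\|^2\sin^2\vartheta}{2\cos2\vartheta}\Bigr).
\]
For $|\vartheta|\le2\theta$, this is at most $\exp(C\theta^2bR)\le C$. Moreover,
$|\pi_\omega|$ is proportional to the Gaussian density with mean
$\bar\xi\,\Re\omega/\Re(\omega^2)$ and covariance $I/\Re(\omega^2)$. When
$(2\varrho)^{-1}\le|\omega|\le2\varrho$, the entries of $\cM y$ have bounded second
moments under this density, so~\eqref{local} applies to it at $z_0$. We obtain
\[
|\EE\Delta_R(z)|\le Ce^{-cR^{1/4}}\qquad\text{for }
-\theta\le\arg z<\pi/2,\quad(2\varrho)^{-1}\le|z|\le2\varrho ,
\]
from~\eqref{rot} when $|\arg z|\le\theta$, and directly from~\eqref{local}
otherwise. By Cauchy's formula on discs of radius $cR^{-1/2}$, the
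$n^{\text{th}}$ derivative of $\EE\Delta_R$ is at most $CR^{n/2}e^{-cR^{1/4}}$ on
the set in the statement. Summing over $R$ proves the first assertion.

Since $0<\arg F^{1/2}<\pi/2$, we have $\EE|F|^{1/2}\le\sqrt2\,|\EE F^{1/2}|$.
Letting $z\to E$ and using Fatou's lemma gives $\EE|F(E)|^{1/2}\le C$. By
polarization, the norm of the block $(x,x)$ is bounded by a constant times a
finite sum of quantities $|F(E)|$, and~\eqref{fm} follows.
\end{proof}

The upper left corner of $(J-z)^{-1}$ is $z(HH^*-z^2)^{-1}$. Taking
$\Lambda=\ZZ$, $\Pi=0$ and $p=1$, we see that all the derivatives of
$z\,\bs m(z^2)$ are locally bounded up to the positive real axis. Hence $\bs m$
extends smoothly from the upper half-plane to $(0,\infty)$.
Theorem~\ref{smooth} follows from the Stieltjes inversion formula.

\section{Proof of Theorem~\ref{loc}}
\label{prf-loc}

\subsection{Exponential decay at every fixed energy}
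\label{fixedE}

This first step uses only Assumption~\ref{rice} and the ergodicity.

\begin{proposition}
\label{init}
Let Assumption~\ref{rice} hold and let $\nu$ have no atom. For every $E>0$, there
is an integer $r\ge3$ such that $\PP[\tau(\oi{0,nr})<e^{-n}]\ge3/4$ for all
$n\ge1$.
\end{proposition}
\begin{proof}
We first show that
\begin{equation}
\label{tozero}
\sup_{r\ge3}\EE\log^+\tau(\oi{0,r})<\infty,\qquad
\tau(\oi{0,r})\xrightarrow[r\to\infty]{}0\quad\text{in probability}.
\end{equation}
Put $y=r-1$. Let $G$, $G'$ and $G''$ be the Green functions of $[1,y]$ at $E$,
respectively with no absorber, with an absorber at $1$, and with absorbers at $1$
and $y$. Two resolvent identities give
\begin{equation}
\label{leads}
G(1,y)=\bigl(I-\imath EG(1,1)\bigr)\,G''(1,y)\,\bigl(I-\imath EG'(y,y)\bigr).
\end{equation}
By~\eqref{ward}, both $E\|G''(1,y)\|^2$ and $E\|G''(y,y)\|^2$ are at most
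$\|G''(y,y)\|$, so $\|G''(1,y)\|\le1/E$. With~\eqref{fm}, this proves the first
part of~\eqref{tozero}, and reduces the second part to showing that
$G''(1,y)\to0$ in probability.

For $1\le x<y$, let $G^+$ be the Green function of $[x+1,y]$ with an absorber at
$y$. Then $G''(1,y)=-G''(1,x)B_xG^+(x+1,y)$, and~\eqref{ward} yields
\[
\|G''(1,y)\|\le E^{-1}\|B_x\|\,\|G''(x,x)\|^{1/2}\,\|G^+(x+1,x+1)\|^{1/2}.
\]
By Lemma~\ref{laws}, the bound~\eqref{fm} holds at $x$ and $x+1$ under
$\PP_{x,\varepsilon}$, uniformly in $\varepsilon$. H\"older's inequality with
exponents $2,4,4$ gives
$\EE_{x,\varepsilon}\|G''(1,y)\|^{1/4}\le C\varepsilon^{1/4}$. Averaging over $x$,
\[
\EE\Bigl[\|G''(1,y)\|^{1/4}\,\frac1{y-1}\sum_{x=1}^{y-1}\frac{w_x}{\EE w_0}\Bigr]
\le C\varepsilon^{1/4}.
\]
The average over $x$ tends to $1$ by the ergodic theorem. Therefore
$\limsup_r\PP[\|G''(1,y)\|>t]\le C(\varepsilon/t)^{1/4}$ for all $t>0$. Letting
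$\varepsilon\to0$ proves~\eqref{tozero}.

Let now $\tau_j=\tau(\oi{(j-1)r,jr})$. Iterating~\eqref{submult}, we get for any
$M>1$
\[
\log\tau(\oi{0,nr})\le-Mn+\Theta,
\]
where
\[
\Theta=\sum_{j=1}^n(M+\log\tau_j)^++\sum_{j=1}^{n-1}
\log^+\bigl(\|B_{jr-1}\|\,\|B_{jr}\|\,\|G_{\oi{(j-1)r,nr}}(jr,jr)\|\bigr).
\]
By~\eqref{fm} and~\eqref{tozero},
$\EE\Theta\le n(C_0+M\,\PP[\tau_1>e^{-M}])$, where $C_0$ does not depend on $M$,
$r$ or $n$. Take $M=4C_0+5$, and then $r$ so large that
$M\,\PP[\tau_1>e^{-M}]\le1$. Markov's inequality gives
$\PP[\Theta\ge(M-1)n]\le1/4$.
\end{proof}

\subsection{Exclusion of the double resonances}
\label{double}

Assumption~\ref{holder} enters through the following lemma, proven in
Appendix~\ref{anx}. It says that two sequences with distant supports cannot be
too close in $L^2(\nu)$ unless they are negligible on most of the Doppler
spectrum.

\begin{lemma}
\label{sep}
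Let $\nu$ satisfy Assumption~\ref{holder}. There are $\delta>0$ and
$0<\beta_0<\beta<1$, and for every large $q$ a set $S_q\subset\RR/\ZZ$ with
$\nu(S_q^c)\le q^{-\delta}$, such that the following holds. Let $\rho,\rho'$ have
$l^1$ norms at most $1$ and be supported by two subintervals of $[0,Lq]$ at
distance at least $q^\beta$. Then
\[
\|\hat\rho-\hat\rho'\|_{L^2(\nu)}\le\exp(-q^{\beta_0})
\quad\Longrightarrow\quad\sup_{S_q}|\hat\rho|\le q^{-2}.
\]
If $\nu(df)\ge c\,df$ near $0$, then $0\in S_q$.
\end{lemma}

Fix $s>0$. An interval $\oi{x,x+q}$ is called \emph{regular} if $\|B_y\|\le q$ for
$x\le y<x+q$, and if
\[
|\lambda-\lambda'|>2\exp(-q^\beta)
\]
whenever $\lambda\ge s/2$ and $\lambda'$ are eigenvalues of $J_\Lambda$ and
$J_{\Lambda'}$, for two subintervals $\Lambda,\Lambda'$ at distance at least
$q^\beta$. This definition involves no particular energy.

\begin{proposition}
\label{reg}
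Under Assumptions~\ref{rice} and~\ref{holder}, an interval of large length $q$ is
regular with probability at least $1-q^{-3}$.
\end{proposition}
\begin{proof}
Consider $\oi{0,q}$, and write $J_{\oi{0,q}}$ as a linear function of
$\xi\sim\mathcal N(\bar\xi,I_d)$ with $d\le Cq$. Let
$g_a(k)=\int e^{2\imath\pi kf}Z_a(df)$ be the spectral representation of $g_a$.
Let $\Omega_q$ be the event that $\|B_y\|\le q$ for $0\le y<q$, and that
\[
\max_{0\le k\le Lq}\Bigl|\int_{S_q^c}e^{2\imath\pi kf}Z_a(df)\Bigr|\le q^{-\delta/4},
\qquad
\Bigl|\int_{S_q}\hat\rho\,dZ_a\Bigr|^2\le q^2\int_{S_q}|\hat\rho|^2d\nu
\]
for all $a$ and all $\rho$ supported by $[0,Lq]$. The first inequality concerns
Gaussian variables with variance at most $q^{-\delta}$. The best constant in the
second is a sum of at most $Lq+1$ standard exponential variables. Hence
$\PP(\Omega_q^c)\le\exp(-q^c)$.

Fix $\Lambda,\Lambda'$ at distance at least $q^\beta$. Let $\lambda(\xi)$ and
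$\lambda'(\xi)$ be eigenvalues of $J_\Lambda$ and $J_{\Lambda'}$ of given ranks in
increasing order, and put $D=\lambda-\lambda'$. This function is Lipschitz. Outside
a proper algebraic subset of $\RR^d$, the multiplicities are locally constant.
There, the gradient of $\lambda$ is that of the linear form
$\langle\psi,J_\Lambda\psi\rangle$, where the unit eigenvector $\psi=(u,v)$ is
frozen. This form equals $\Re\sum\rho_a(k)h_a(k)$, with
$\rho_a(k)=2\overline{u_n(k)}v_t(k-\ell)$ when $h_a$ is the entry $(n,t)$ of the
tap $\ell$. In particular $\|\rho_a\|_1\le1$. Define $\rho'_a$ similarly. The
squared gradient of a linear form is its variance, so by~\eqref{meanvar},
\[
\|\nabla D\|^2=\frac12\sum_a\phi_a^2\,\|\hat\rho_a-\hat\rho_a'\|^2_{L^2(\nu)} .
\]
Suppose that all the norms on the right are at most $\exp(-q^{\beta_0})$.
Lemma~\ref{sep} shows that on $\Omega_q$,
\[
|\lambda|=\Bigl|\Re\sum_a\Bigl(A_a\hat\rho_a(0)+\phi_a\int_{S_q}\hat\rho_a\,dZ_a
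+\phi_a\int_{S_q^c}\hat\rho_a\,dZ_a\Bigr)\Bigr|
\le C(q^{-2}+q^{-1}+q^{-\delta/4})<\frac s2 .
\]
Consequently, almost everywhere on $\Omega_q\cap\{\lambda\ge s/2\}$, some partial
derivative satisfies $|\partial_iD|\ge\varpi$, where
$\varpi=q^{-1}\exp(-q^{\beta_0})$.

Freeze all the coordinates except $\xi_i=t$. If $D(t)=y$, then
\[
\det\bigl(J_\Lambda(t)\otimes I-I\otimes J_{\Lambda'}(t)-y\bigr)=0 .
\]
Except for finitely many $y$, the left hand side is a nonzero polynomial in $t$ of
degree at most $(mq)^2$. By the area formula,
\[
\int_{|D|\le\eta}|D'(t)|\,dt=\int_{-\eta}^{\eta}\#\{t:D(t)=y\}\,dy\le2\eta(mq)^2 .
\]
As the density of $\xi_i$ is at most $1$, we get
$\PP[|D|\le\eta,\ |\partial_iD|\ge\varpi]\le2(mq)^2\eta/\varpi$. Take
$\eta=2\exp(-q^\beta)$, and sum over the $O(q^7)$ choices of the intervals, the
ranks and $i$. Since $\beta>\beta_0$, the result follows.
\end{proof}

\subsection{A multiscale analysis based on the ergodic theorem}
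\label{msa}

Given $E$, call an interval \emph{$\eta$-resonant} if one of its subintervals
$\Lambda$ is such that $J_\Lambda$ has an eigenvalue in $[E-\eta,E+\eta]$.

\begin{proposition}
\label{macro}
There is a deterministic $\kappa_1>0$ such that, with probability one, the
following holds for every $\varepsilon>0$ and all large even $q$. The interval
$\oi{-q/2,q/2}$ is regular, and
\[
\tau(\oi{x,y})\le e^{-\kappa_1(y-x)}
\]
for every $E\ge s$ and every subinterval $\oi{x,y}$ of length at least
$\varepsilon q$ which is not $\exp(-q^\beta)$-resonant.
\end{proposition}
\begin{proof}
The regularity follows from Proposition~\ref{reg} and the Borel--Cantelli lemma.
By the compactness of $[s,\infty]$, it is enough to prove the bound for $E$ in a
deterministic neighborhood $\mathcal I\subset[s,\infty)$ of any given
$E_*\in[s,\infty]$.

We use the following consequence of~\eqref{submult}. Suppose that $\Lambda$ is not
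$\eta$-resonant, where $\eta\le1$, and that $\|B_t\|\le q$ inside $\Lambda$. Cut
$\Lambda$ into $M$ nonempty pieces by removing $M-1$ sites. Each piece has a
transmission at most $1/\eta$, so for any subfamily $\mathcal F$ of the pieces,
\begin{equation}
\label{cut}
\log\tau(\Lambda)\le\sum_{\Lambda'\in\mathcal F}\log\tau(\Lambda')+2M\log(q/\eta).
\end{equation}

\emph{The scales.} Choose $\alpha>0$ with $(1+\alpha)^3\beta<1$, and put
$\sigma=(1+\alpha)^2\beta$. Let $r$ be given by Proposition~\ref{init} at $E_*$,
with $r=1$ if $E_*=\infty$, and let $\kappa_0=1/r$. Starting from a large multiple
$q_0$ of $r$, define
\begin{gather*}
M_i=\lfloor q_i^\alpha\rfloor,\qquad q_{i+1}=M_iq_i,\qquad
\eta_i=\exp(-q_i^\sigma)\le\exp(-q_{i+2}^\beta),\\
\delta_0=q_0^{\sigma-1},\qquad
\delta_{i+1}=\delta_i+2\kappa_0/M_i+4q_{i+1}^\sigma/q_i .
\end{gather*}
We fix $q_0$ so large that Proposition~\ref{reg} applies at all these scales, that
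$\log q_i\le q_i^\sigma$, and that
\[
\eta_0\le s/2,\qquad\sup_i\delta_i\le\kappa_0/8,\qquad\sum_iq_i^{-2}\le1/6 .
\]
An \emph{$i$-box} is an interval $\oi{jq_i,(j+1)q_i}$ with $j\in\ZZ$. Call a
$0$-box \emph{clean} if
\begin{itemize}
\item[a)] its transmission is at most $e^{-\kappa_0q_0}$ for all
$E\in\mathcal I$, and
\item[b)] every interval of length $q_i$, $i\ge1$, that contains it is regular.
\end{itemize}
We choose $\mathcal I$ so that a) has probability at least $2/3$. For finite
$E_*$, this is possible by Proposition~\ref{init} and the almost sure continuity
of the transmission at $E_*$. For $E_*=\infty$, it is possible because the
resolvent of a finite matrix tends to zero at infinity. Condition b) fails with
probability at most $\sum_iq_i\cdot q_i^{-3}$. A $0$-box is therefore clean with
probability at least $1/2$.

\emph{The induction.} Let $\chi(\Lambda)\in[0,1]$ be the proportion of clean
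$0$-boxes in $\Lambda$. We claim that for every $E\in\mathcal I$ and every $i$-box
$\Lambda$ which is not $\eta_i$-resonant,
\begin{equation}
\label{induct}
\log\tau(\Lambda)\le q_i\bigl(\delta_i-\kappa_0\chi(\Lambda)\bigr).
\end{equation}
If $\chi(\Lambda)=0$, this follows from
$\log\tau(\Lambda)\le q_i^\sigma\le q_i\delta_i$. Together with a), this settles
the case $i=0$. Assume~\eqref{induct} at level $i$, and let $\Lambda$ be an
$(i+1)$-box with $\chi(\Lambda)>0$ which is not $\eta_{i+1}$-resonant. It is
regular by b). Two nonadjacent $i$-boxes in $\Lambda$ are at distance at least
$q_i\ge q_{i+1}^\beta$, so they cannot both be $\eta_i$-resonant. Hence at most two
of the $M_i$ $i$-boxes are $\eta_i$-resonant. Taking for $\mathcal F$ the other
ones in~\eqref{cut}, we get
\[
\log\tau(\Lambda)\le q_{i+1}\bigl(\delta_i-\kappa_0\chi(\Lambda)\bigr)
+2\kappa_0q_i+4M_iq_{i+1}^\sigma ,
\]
which is~\eqref{induct} at level $i+1$.

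\emph{Macroscopic intervals.} The indicators of the clean $0$-boxes form an
ergodic stationary sequence. Thus, with probability one, their proportion is at
least $1/2-o(1)$ as $q\to\infty$, uniformly over the subintervals of $[-q,q]$ of
length at least $\varepsilon q/2$. Let $\oi{x,y}$ be as in the statement, and let
$i$ satisfy $q_{i+1}<q\le q_{i+2}$. Then $q_i=o(q)$ and
$q^\beta\le q_i^\sigma=o(q_i)$. Cut $\oi{x,y}$ at the multiples of $q_i$ lying in
$[x+2,y-2]$. Apart from the two extreme pieces, of length $o(q)$, all the pieces
are $i$-boxes which are not $\eta_i$-resonant. The last term of~\eqref{cut} is
$O(q^{1+\beta}/q_i)=o(q)$. By~\eqref{induct},
\[
\log\tau(\oi{x,y})\le(\kappa_0/8-\kappa_0/2)(y-x)+o(q)\le-\kappa_0(y-x)/4
\]
for large $q$, uniformly in $E\in\mathcal I$.
\end{proof}

\subsection{End of the proof}
\label{end}

We work on the event of Proposition~\ref{macro} and put $\kappa_2=\kappa_1/4$. We
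claim that for every $\varepsilon>0$ there is a finite $n_0$ with the following
property. For every $E\ge s$ and every solution of $J\psi=E\psi$ with
$\|\psi(t)\|\le1+|t|$,
\begin{equation}
\label{twopoint}
\min\bigl(\|\psi(x)\|,\|\psi(y)\|\bigr)\le e^{-\kappa_2|x-y|}
\qquad\text{whenever }|x-y|\ge\max(n_0,\varepsilon|y|).
\end{equation}
Let $n=\lfloor|x-y|/3\rfloor$, and let $q$ be the smallest even integer above
$(4+2/\varepsilon)|x-y|$. The intervals $\oi{x-n,x+n}$ and $\oi{y-n,y+n}$ lie in
the regular interval $\oi{-q/2,q/2}$, at distance at least $n\ge q^\beta$. One of
them, say $\Lambda=\oi{t-n,t+n}$, is therefore not $\exp(-q^\beta)$-resonant. The
equation $J\psi=E\psi$ on $\Lambda$ gives
\[
\psi(t)=-G_\Lambda(t,t-n+1)B_{t-n}^*\psi(t-n)-G_\Lambda(t,t+n-1)B_{t+n-1}\psi(t+n).
\]
By~\eqref{geo} and Proposition~\ref{macro},
\[
\|\psi(t)\|\le q^3e^{q^\beta}\bigl(\tau(\oi{t-n,t})+\tau(\oi{t,t+n})\bigr)
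\le2q^3e^{q^\beta}e^{-\kappa_1n},
\]
which proves~\eqref{twopoint}.

Fixing $y$ with $\psi(y)\ne0$, we see that every such solution decays
exponentially. Hence spectrally almost every $E\ge s$ is an eigenvalue of $J$. The
eigenvalues being countable, the spectrum of $J$ in $[s,\infty)$ is pure point.
Letting $s\to0$ along a sequence and using the symmetry between $J$ and $-J$, we
conclude that $J$ has pure point spectrum, and so have $HH^*$ and $H^*H$.

Let $\psi_j=(u_j,v_j)/\sqrt2$ be an orthonormal eigenbasis of the positive
spectral subspace of $J$, with eigenvalues $s_j$. Since the $(u_j,-v_j)$ span the
negative spectral subspace, $(u_j)$ and $(v_j)$ are the required orthonormal
bases. Let $y_j$ maximize $\|\psi_j(\cdot)\|$. For $s_j\ge s$,
Inequality~\eqref{twopoint} with $y=y_j$ gives
\[
\|\psi_j(x)\|\le e^{\kappa_2(n_0+\varepsilon|y_j|)}e^{-\kappa_2|x-y_j|}
\qquad\text{for all }x .
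\]
As $\varepsilon$ is arbitrary, this is Item~\emph{i)}, with $k_j=Ly_j$ and
$\kappa=\kappa_2/L$.

The other two items follow as in~\cite{djls}. All the sums below run over the $j$
with $s_j\ge s$. By~\emph{i)}, for large $n$, every $u_j$ with $|k_j|\le n$ has
half of its mass in $[-2n,2n]$. By Bessel's inequality there are $O(n)$ such
indices, so $\sum_je^{-\varepsilon|k_j|}<\infty$ for all $\varepsilon>0$. For
$\varepsilon\le\kappa/6$, the inequality
$2|k_j|\le3|l|+3|l-k_j|-|k_j|$ yields
\[
\sum_j\|v_j(k)\|\,\|v_j(l)\|\le C_\varepsilon^2\,e^{3\varepsilon|l|}
e^{-\kappa|k-l|/2}\sum_je^{-\varepsilon|k_j|},
\]
which proves~\emph{ii)}. Finally, fix $0<t<1$ and use~\emph{i)} with
$\varepsilon<\kappa t$. The $u_j$ with $|k_j|\le n$ have a total mass $o(1)$ on
$\{|k|>(1+t)n\}$, and those with $|k_j|>n$ have a total mass $o(1)$ on
$\{|k|\le(1-t)n\}$. The sequence $k\mapsto\sum_j\|u_j(k)\|^2$ is the trace of the
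diagonal blocks of a spectral projection of $HH^*$. It is ergodic and stationary,
with mean $N\mu([s^2,\infty))$. The ergodic theorem and the limit $t\to0$
give~\emph{iii)}.

\section{Proofs of Theorems~\ref{sharp} and~\ref{anderson}}
\label{prf-rest}

\subsection{Proof of Theorem~\ref{sharp}}

\emph{The Doppler spectrum.} Choose $1<p<1/K$, and define
\[
n_1=2,\qquad q_i=2^{n_i},\qquad n_i'=n_i+\lceil q_i^p\rceil,\qquad
n_{i+1}=(n_i')^2 .
\]
Let $\nu$ be the law of the number $f\in[0,1)$ whose binary digits with ranks in
$\bigcup_i(n_i,n_i']$ are zero, the other digits being independent and uniform.
Among the first $j$ digits, at least $n_i-\sqrt{n_i}$ are random if
$n_i\le j\le2n_i'$, and at least $j/2$ are random if $2n_i'\le j\le n_{i+1}$. In
the first case, $\log_2j\le pn_i+3$. For large $j$, at least $K\log_2j$ digits are
therefore random, and a dyadic arc of length $2^{-j}$ has mass at most $j^{-K}$.
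This proves~\eqref{logH}. In particular, $\nu$ has no atom.

\emph{No absolutely continuous spectrum.} Since $B_0$ is a centered Gaussian
matrix, $\PP[\|B_0\|<\varepsilon]>0$ for all $\varepsilon>0$. By ergodicity, there
are almost surely sites $x_j$, unbounded in both directions, with
$\sum_j\|B_{x_j}\|<\infty$. Removing these links is a trace class perturbation
which turns $J$ into a direct sum of finite matrices. By the Kato--Rosenblum
theorem, $J$ has no absolutely continuous spectrum.

\emph{No eigenvalue.} The operators $HH^*$ and $H^*H$ have the same nonzero
eigenvalues. We treat $HH^*$ when $N\le T$; the argument for $H^*H$ when $N>T$ is
identical. Let $\ell_0\ge1$ be the distance between the two extreme taps with
$\phi(\ell)>0$. The blocks $(HH^*)(k,l)$ vanish for $|k-l|>\ell_0$, and
$(HH^*)(k,k+\ell_0)$ is proportional to a product $XX'^*$ of two independent
$N\times T$ standard Gaussian matrices. Its determinant is a nonzero polynomial in
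Gaussian variables, so it is smaller than $t$ in modulus with probability
$O(t^c)$~\cite{cw}. The equation $HH^*u=\lambda u$ can thus be written
\[
\Psi(k+1)=\mathcal T_k\Psi(k),\qquad
\Psi(k)=(u(k-\ell_0),\dots,u(k+\ell_0-1))\in\CC^{d},\quad d=2\ell_0N,
\]
with invertible matrices $\mathcal T_k$.

Let $q=q_i$. The fractional part of $qf$ is at most $2^{-q^p}$ for $\nu$-almost
every $f$, so $\EE|g(k+q)-g(k)|^2\le C4^{-q^p}$. By the Borel--Cantelli lemma,
with probability one, for every $\lambda$, all large $i$ and all $|k|\le dq$,
\[
\|\mathcal T_k^{\pm1}\|\le q^C,\qquad
\|\mathcal T_{k+q}^{\pm1}-\mathcal T_k^{\pm1}\|\le q^C2^{-q^p/2}.
\]
Put $\mathcal T=\mathcal T_{q-1}\cdots\mathcal T_0$. Since
$q^{Cq}2^{-q^p/2}\to0$, we have $\Psi(jq)=\mathcal T^j\Psi(0)+o(1)$ for
$|j|\le d$. Write the Cayley--Hamilton identity
$\sum_{j=0}^dc_j\mathcal T^j=0$, and multiply it by
$c_{j_0}^{-1}\mathcal T^{-j_0}$, where $|c_{j_0}|$ is maximal. We obtain
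\[
\|\Psi(0)\|\le\sum_{0<|j|\le d}\|\Psi(jq)\|+o(1).
\]
If $u$ is square summable, the right hand side tends to zero as $i\to\infty$.
Hence $\Psi(0)=0$ and $u=0$.

\subsection{Proof of Theorem~\ref{anderson}}

Here $m=1$ and $B_x=1$. We put $G^\Pi_\Lambda(z)=(J_\Lambda-z-\imath\Pi)^{-1}$ for
$\Im z>0$, and at real energies by continuity. Then~\eqref{ward}
and~\eqref{leads} hold at every real energy, with the factors $E$ replaced by $1$.
We establish the three probabilistic inputs of the previous proof.

\emph{The bound~\eqref{fm}.} We prove it for the potential $U+U_0$, uniformly in
the deterministic real sequence $U_0$ and in $E\in\RR$. On a window of radius $R$,
write $U=\cM\xi$ with $\xi$ standard Gaussian. By~\eqref{christ}, there is
$\bar\xi$ with $\cM\bar\xi=(1,\dots,1)$ and $\|\bar\xi\|^2\le CR$. In particular,
a fixed energy is almost surely not an eigenvalue. Take $z_0=\imath R^{-1/2}$. For
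real $\omega$, the identity~\eqref{rot} is replaced with
\[
\EE\Delta_R(z_0-\omega)=\int\Delta_R(z_0,y)\,\pi_\omega(y)\,dy,\qquad
\pi_\omega(y)=(2\pi)^{-d/2}e^{-\frac12\sum_i(y_i-\omega\bar\xi_i)^2}.
\]
The right hand side is entire, and
$\int|\pi_\omega|=\exp(\|\bar\xi\|^2(\Im\omega)^2/2)\le C$ for
$|\Im\omega|\le R^{-1/2}$. Since $B_x=1$, the bound
$|\Delta_R(z)|\le Ce^{-cR^{1/4}}$ holds for every potential when
$\Im z\ge R^{-1/2}$. Hence $|\EE\Delta_R(z)|\le Ce^{-cR^{1/4}}$ on the whole upper
half-plane, and~\eqref{fm} follows as before.

\emph{Proposition~\ref{init} for every real $E$.} Only the proof that
$G''(1,y)\to0$ changes: the weak links are replaced with high barriers. Let
$w_x=e^{tU(x)}$. Under the law with density $w_x/\EE w_x$, the potential has the
same covariance, and $U(x)$ has mean $t\,\EE U(0)^2$. For $1<x<y$, let $G^-$ and
$G^+$ be the Green functions of $[1,x-1]$ and $[x+1,y]$, with absorbers at $1$ and
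at $y$ respectively. Put $m_\pm=G^\pm(x\pm1,x\pm1)$. By the Schur complement
formula and~\eqref{ward},
\[
|G''(1,y)|=\frac{|G^-(1,x-1)\,G^+(x+1,y)|}{|U(x)-E-m_--m_+|}
\le\frac{|m_-m_+|^{1/2}}{|U(x)-E-m_--m_+|}.
\]
By~\eqref{fm}, the $m_\pm$ are tight under the new laws, uniformly in $t,x,y$.
Since $|G''(1,y)|\le1$, it follows that $\EE[|G''(1,y)|w_x]/\EE w_0\to0$ as
$t\to\infty$, uniformly in $x$ and $y$. We conclude by averaging over $x$ and using
the ergodic theorem.

\emph{Proposition~\ref{reg} without the restriction $\lambda\ge s/2$.} We now have
$\|\nabla D\|=\|\hat\rho-\hat\rho'\|_{L^2(\nu)}$ with $\rho=|\psi|^2$, so that
$\hat\rho(0)=1$. Apply Lemma~\ref{sep} to the uniform law on a small interval
around $0$, which is dominated by a multiple of $\nu$. Its conclusion fails at the
origin, so $\|\nabla D\|\ge c\exp(-q^{\beta_0})$ almost everywhere. The area
formula applies as before.

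The arguments of Sections~\ref{msa} and~\ref{end} now apply with
$[-\infty,\infty]$ in place of $[s,\infty]$, which proves the theorem.

\appendix
\section{Proof of Lemma~\ref{sep}}
\label{anx}

Since $K>1$, we can choose $0<\delta<1$, $\beta_0$ and $\beta$ such that
\[
\frac{1+4\delta}{K}+2\delta<\beta_0<\beta<1,\qquad\beta>1-\delta .
\]
Cover the circle by the $q$ closed arcs $[j/q,(j+1)/q]$, and let $S_q$ be the
union of those with mass at least $q^{-1-\delta}$. Then
$\nu(S_q^c)\le q^{-\delta}$. If $\nu(df)\ge c\,df$ near $0$, then $0\in S_q$ for
large $q$.

Let $P=\hat\rho-\hat\rho'$ satisfy $\|P\|_{L^2(\nu)}\le\exp(-q^{\beta_0})$, and
consider one of the arcs of $S_q$. By Chebyshev's inequality, the subset of this
arc where $|P|\le2q\exp(-q^{\beta_0})$ has mass at least $q^{-1-\delta}/2$. Put
$t=\exp(-q^{(1+4\delta)/K})$. By~\eqref{logH}, an arc of length $2t$ has mass
$O(q^{-1-4\delta})$. A maximal $t$-separated family in our subset therefore has at
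least $cq^{3\delta}$ points. We keep $n=\lceil q^{2\delta}\rceil$ of them.

Let $f$ be at distance at most $q^{\delta-1}$ from the arc, hence at most
$2q^{\delta-1}\le1$ from these $n$ points. We have
$\|P^{(n)}\|_\infty\le2(2\pi Lq)^n$. The Lagrange interpolation formula with its
remainder gives
\[
|P(f)|\le n\,t^{-n}\cdot2q\exp(-q^{\beta_0})
+\frac{2(2\pi Lq)^n(2q^{\delta-1})^n}{n!}\le e^{-n}
\]
for large $q$. Indeed, $n\log(1/t)=o(q^{\beta_0})$, and the second term is at most
$2(Cq^{-\delta})^n$. Thus $|P|\le e^{-n}$ on the $q^{\delta-1}$-neighborhood of
$S_q$.

Let $\chi:\ZZ\to[0,1]$ be the product of a smooth step at scale $q^\beta$ and a
smooth bump at scale $q$, chosen equal to $1$ on the support of $\rho$ and to $0$
on that of $\rho'$. Its support has size $O(q)$, and its differences of order $j$
are $O(q^{-\beta j})$. Summation by parts gives
$|\hat\chi(f)|\le C_j\,q\,(1+q^\beta|f|)^{-j}$ for $|f|\le1/2$. Since
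$\rho=\chi\cdot(\rho-\rho')$, we have $\hat\rho=\hat\chi\star P$. Using $|P|\le2$,
we get on $S_q$
\[
|\hat\rho|\le Cq\,e^{-n}+2C_j\,q^{1-j(\beta+\delta-1)} .
\]
Taking $j$ large and then $q$ large makes the right hand side smaller than
$q^{-2}$. \qed

\end{document}
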